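# Tight Limits of Experimental Design on Expander Graphs: A Cavity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li, Singh and Wang showed that a fractional experimental design in dimension $p$ can be rounded with loss $1+\varepsilon$ once the budget $k$ is of order $p/\varepsilon^2$. One of their applications is the sampling of bandlimited signals on a graph. On a cycle, equally spaced samples lose nothing, so one may hope that bounded-degree graphs allow a much better bound.

We show that their bound is tight on *every* large, locally tree-like regular expander, including all non-bipartite Ramanujan graphs. For any band containing a fixed fraction of the spectrum, $\Omega(\min\{n,p/\varepsilon^2\})$ of the $n$ vertices are needed. For narrow low-pass bands we find the exact limit: no design, even with real weights, has a better spectrum than the Marchenko–Pastur law, and a random subset attains this law.

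As a consequence, the best known rounding guarantees for A-, D- and E-optimality are sharp simultaneously on each of these graphs, for every fixed ratio $k/p>1$. The earlier lower bound for E-optimality concerned one specially chosen pool and was tight only up to a constant factor in $k$.

# 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be a design pool, and write $\Sigma_s=\sum_v s_vx_vx_v^\top$ for $s\in\mathbb R_{\ge0}^n$. Given a criterion $f$ and a budget $k$, experimental design asks for

$$\min f(\Sigma_s)\quad\text{subject to}\quad s\in\{0,1\}^n,\ \ \textstyle\sum_v s_v\le k. \tag{1.1}$$

We identify a subset with its indicator vector. The standard criteria include $f_A(\Sigma)=\operatorname{tr}(\Sigma^{-1})/p$, $f_D(\Sigma)=(\det\Sigma)^{-1/p}$, $f_E(\Sigma)=1/\lambda_{\min}(\Sigma)$ and $f_V(\Sigma)=\frac1n\sum_vx_v^\top\Sigma^{-1}x_v$.

Allen-Zhu, Li, Singh and Wang [2] treat all of them with one rounding theorem. From any $\pi\in[0,1]^n$ of total mass $k\ge45p/\varepsilon^2$, they compute a $k$-subset $S$ with

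$$\Sigma_S\succeq(1-\varepsilon)\Sigma_\pi. \tag{1.2}$$

We determine how far (1.2) can be improved when the pool consists of the Fourier modes of a sparse expander.

## 1.1 Motivations

**Sampling graph signals.** Let the columns of $U\in\mathbb R^{n\times p}$ be $p$ orthonormal Laplacian eigenvectors of a graph. To estimate a signal in their span from noisy values at $k$ vertices, one solves (1.1) with the rows of $U$ as the pool. This is one of the four applications listed in [2].

These pools can be much easier than (1.2) suggests. Take the $p$ lowest modes of the $n$-cycle, with $p$ odd, and let $k\ge p$ divide $n$. Then $k$ equally spaced vertices give $\Sigma_S=\frac knI$, exactly as the uniform fractional design does. It is natural to ask whether other homogeneous graphs have a counterpart of equal spacing.

**Hard instances for rounding.** The authors of [2] conjectured that some pool requires $k=\Omega(p/\varepsilon^2)$, and Nikolov, Singh and Tantipongpipat [19] found one. Their example does not give the optimal constant. It also does not show whether the obstruction occurs in graph signal sampling.

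## 1.2 Notations, Assumptions and Our Main Results

Fix $d\ge3$ and put $q=d-1$. We consider a family of $d$-regular graphs $G$, with vertex set $V$ of size $n\to\infty$ and adjacency matrix $A$, under two assumptions.

(G1) *Expansion*: for a fixed $\gamma>0$, all eigenvalues of $A$ except the largest have absolute value at most $d-\gamma$.

(G2) *Few short cycles*: for each fixed $r$, the radius-$r$ ball around all but $o(n)$ vertices is a tree.

**Fact 1.1.** *Both assumptions hold for every growing family of connected non-bipartite Ramanujan graphs [1], including the explicit graphs of [15]. Random $d$-regular graphs satisfy (G1) with high probability [11] and (G2) in probability [18].*

Fix any orthonormal eigenbasis, ordered by increasing Laplacian eigenvalue. The *band* of width $\rho\in(0,1)$ and offset $\rho_1\in[0,1-\rho]$ consists of the $p=\lfloor\rho n\rfloor$ eigenvectors that follow the first $\lfloor\rho_1n\rfloor$. It is *low-pass* if $\rho_1=0$. These eigenvectors are the columns of $U$, and we write $P=UU^\top$.

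A *design of budget $k$* is any $s\in\mathbb R_{\ge0}^V$ with $|\operatorname{supp}s|\le k$ and $\sum_vs_v\le k$. This includes subsets, multisets and reweighted subsets. Put

$$W_s=\tfrac nk\Sigma_s .$$

The uniform fractional design $\bar\pi\equiv k/n$ has $W_{\bar\pi}=I$.

Our first result covers every band and every accuracy.

**Theorem 1.2.** *There is $c=c(d,\gamma)>0$ such that the following holds for every fixed width and offset, and all sufficiently large graphs in the family. If $\varepsilon\in(0,1)$ and a $k$-subset $S$ satisfies $W_S\succeq(1-\varepsilon)I$, then*

$$k\ge c\cdot\min\{n,\ p/\varepsilon^2\}.$$

In particular, a subset that loses nothing must contain a constant fraction of the vertices, however narrow the band is.

For $\tau>1$, let $\mathrm{MP}_\tau$ be the Marchenko–Pastur law with density $\frac{\tau}{2\pi x}\sqrt{(x_+-x)(x-x_-)}$ on $[x_-,x_+]$, where $x_\pm=(1\pm\tau^{-1/2})^2$. A *loss* is a bounded, continuous, convex, non-increasing function $\ell$ on $[0,\infty)$. A set $S\subseteq V$ is *$r$-spread* if at most $|S|/r$ of its points have another point of $S$ within distance $r$.

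**Theorem 1.3** (main). *Fix $\tau>1$, a loss $\ell$ and $\eta>0$. There are $r_0$ and $\rho_0>0$ such that the following holds for every low-pass band of width $\rho<\rho_0$, all sufficiently large graphs in the family, and $k=\lfloor\tau p\rfloor$.*

*(a) Every design $s$ of budget $k$ satisfies $\frac1p\operatorname{tr}\ell(W_s)\ge\int\ell\,d\mathrm{MP}_\tau-\eta$.*

*(b) Every $r_0$-spread $k$-subset $S$ satisfies $\frac1p\operatorname{tr}\ell(W_S)\le\int\ell\,d\mathrm{MP}_\tau+\eta$.*

By Markov's inequality, a uniformly random $k$-subset is $r_0$-spread with probability at least $1-r_0d^{r_0+1}\tau\rho$. Random sampling is therefore asymptotically optimal for every loss.

**Corollary 1.4.** *For low-pass bands and $k=\lfloor\tau p\rfloor$, let $n\to\infty$ and then $\rho\to0$. The ratio $\min_sf(\Sigma_s)/f(\Sigma_{\bar\pi})$ tends to*

$$(1-\tau^{-1/2})^{-2}\ \text{ for }f_E,\qquad \frac{\tau}{\tau-1}\ \text{ for }f_A\text{ and }f_V,\qquad e\,(1-1/\tau)^{\tau-1}\ \text{ for }f_D .$$

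*This holds for both the upper and the lower limit in $n$. The minimum may be taken over $k$-subsets or over all designs of budget $k$.*

*Remark* 1.5. On these pools, the budget needed for (1.2) with $\pi=\bar\pi$ is asymptotically

$$k^*(\varepsilon)=(1+\sqrt{1-\varepsilon})^2\,p/\varepsilon^2 .$$

So the constant $45$ in [2] cannot be lowered below $4$.

*Remark* 1.6. Since $\bar\pi$ is feasible for the relaxation of (1.1), the three ratios are lower bounds on its integrality gaps. They equal the limits of the worst-case rounding guarantees in [14]. We make no claim of computational hardness.

## 1.3 Overview of Techniques

By (G2), we may replace $G$ by the $d$-regular tree and $s$ by its periodic lift. On the tree, two normalized design points at distance $r$ have inner product at most $(r+1)q^{-r/2}$ in absolute value. By (G1), spherical averages of a centered design decay exponentially. These two facts control three moments of $W_S-I$, which is enough for Theorem 1.2.

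For Theorem 1.3 we imitate the leave-one-out, or *cavity*, proof of the Marchenko–Pastur law [22]. That proof uses independence to show that a sample vector sees the resolvent of the other samples as a scalar. Our samples are chosen by an adversary and occupy a vanishing fraction of $V$. Statements about typical vertices therefore say nothing about them.

The branches of the tree take the place of independence. Delete the samples near $v$. For a narrow low-pass band, the remaining samples in different branches hardly interact. It follows that the resolvent's quadratic form at a vertex $u$ is nearly a *harmonic* function of $u$. Its value at $v$ is then its average along a random walk, and expansion identifies that average with the global mean.

The samples may also form long chains, so that we cannot split them into distant clusters. A second lemma cuts an empty annulus around a typical sample at small cost. We obtain the Marchenko–Pastur equation with an unknown weight distribution, which records both clustering and reweighting. Jensen's inequality shows that constant weights are best.

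## 1.4 Related Work

| paper | bound | pools | budget for (1.2) |
|---|---|---|---|
| Allen-Zhu et al. [2] | upper | all | $45p/\varepsilon^2$ |
| Lau–Wang–Zhou [14] | upper | all, with repetitions | $\sim k^*(\varepsilon)$ |
| Kozyrev–Osinsky [13] | upper | all, for uniform $\pi$ | $\sim k^*(\varepsilon)$ |
| Nikolov et al. [19] | lower | edges of a complete graph | $\Omega(p/\varepsilon^2)$ |
| **Theorem 1.2** | lower | (G1)–(G2), any band | $\Omega(\min\{n,p/\varepsilon^2\})$ |
| **Corollary 1.4** | lower | (G1)–(G2), narrow low-pass bands | $\sim k^*(\varepsilon)$ |

Table 1: Budgets for one-sided rounding.

The closest lower bound is that of [19], which uses an Alon–Boppana argument. Its pool cannot give the optimal constant, since the edge set of a Ramanujan graph achieves (1.2) there with about $2p/\varepsilon^2$ points. The same paper proves the exact A-optimality gap $k/(k-p+1)$ on a different pool. Lau, Wang and Zhou [14] use interlacing polynomials to obtain the E-optimality ratio $(1-\sqrt{(p-1)/k})^{-2}$ and to recover the known A- and D-optimality ratios.

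For graph signals, the literature offers greedy selection [3, 8], random sampling [21] and blue-noise sampling [20]. Chen, Varma, Singh and Kovačević [9] show that uniform and designed sampling have the same minimax *rate* when the eigenvectors are flat. Theorem 1.3 compares the two at the level of the limiting spectrum. Part (b) also proves that spreading the samples apart, the principle behind [20], is asymptotically optimal on our graphs for every loss.

Limiting spectra are known for *random* subsets of several deterministic frames; see for example [16]. Our lower bound holds for all subsets. The weight distribution in Section 4 is suggested by the Gaussian-wave description of eigenvectors of random regular graphs [5], although we do not use that theorem. The variance bound in Section 3 is similar in spirit to the absence of hyperuniformity in hyperbolic space [6]. The multiplier estimates behind the annulus lemma come from [7, 12].

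# 2 Passing to the Tree

Let $\mathbb T$ be the $d$-regular tree, with adjacency operator $\widetilde A$, distance $|a-b|$ and balls $B_r(a)$. Its spheres have size $N_r\le2q^r$. Fix a covering map $\mathbb T\to G$. We lift functions on $V$ to $\mathbb T$, and identify $V$ with a set of representatives in $\mathbb T$. We write $D_\phi$ for multiplication by $\phi$, and $\mathbf e_a$ for the basis vector at $a$.

A bounded operator $X$ on $\ell^2(\mathbb T)$ is *periodic* if it commutes with the deck transformations. For such operators put

$$\operatorname{Tr}X=\sum_{v\in V}X(v,v),\qquad \|X\|_2^2=\operatorname{Tr}X^\top X .$$

This is a positive trace. In particular, $\operatorname{Tr}XY=\operatorname{Tr}YX$, $|\operatorname{Tr}XY|\le\|X\|_2\|Y\|_2$ and $\|XY\|_2\le\|X\|_{\rm op}\|Y\|_2$. If $X\succeq0$, then also $|\operatorname{Tr}XY|\le\|Y\|_{\rm op}\operatorname{Tr}X$.

**Spherical functions.** We recall some standard facts [10]. Define polynomials by $M_0=1$, $M_1(x)=x/d$ and $qM_{r+1}=xM_r-M_{r-1}$. The operator $M_r(\widetilde A)$ averages over spheres of radius $r$. On lifted functions it acts as the doubly stochastic matrix $M_r(A)$.

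In the variable $x=2\sqrt q\cos\theta$, $\theta\in[0,\pi]$, the spectral measure $\sigma$ of $\widetilde A$ and these polynomials are

$$d\sigma=\frac{2qd}{\pi}\,\frac{\sin^2\theta\;d\theta}{d^2-4q\cos^2\theta},\qquad M_r(x)=q^{-r/2}\Big(\cos r\theta+\frac{q-1}{q+1}\cos\theta\,\frac{\sin r\theta}{\sin\theta}\Big). \tag{2.1}$$

For bounded $h$ and $r=|a-b|$, we have $h(\widetilde A)(a,b)=\int hM_r\,d\sigma$. Hence

$$|h(\widetilde A)(a,b)|\le\Xi(r)\int|h|\,d\sigma,\qquad \Xi(r):=\Big(1+\frac{q-1}{q+1}r\Big)q^{-r/2}. \tag{2.2}$$

For a kernel depending only on distance, we write $\kappa(a,b)$ and $\kappa(|a-b|)$ interchangeably. In Sections 2 and 3, constants $C$ depend only on $d$ and $\gamma$.

**Lemma 2.1** (mixing). *There is $\beta\in(1/q,1)$ such that every $\phi:V\to\mathbb R$ of mean zero satisfies $\|M_r(A)\phi\|\le C\beta^r\|\phi\|$ and $\|(A/d)^t\phi\|\le\beta^t\|\phi\|$.*

*Proof.* For $|x|\le d-\gamma$, the polynomial $q\zeta^2-x\zeta+1$ is positive at $\zeta=\pm1$, and its roots have product $1/q$. Both roots therefore lie in the open unit disc. By compactness their moduli are at most some $\beta_0\in[q^{-1/2},1)$. The recurrence gives $|M_r(x)|\le C(r+1)\beta_0^r$. Take any $\beta$ strictly between $\max\{\beta_0,1-\gamma/d\}$ and $1$. $\square$

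Consequently, if $\kappa$ is a bounded function of $\widetilde A$ with $|\kappa(r)|\le\Xi(r)$, and $\phi$ has mean zero, then

$$\operatorname{Tr}(D_\phi\kappa)^2=\sum_{r\ge0}N_r\,\kappa(r)^2\;\phi^\top M_r(A)\phi\le C\|\phi\|^2 . \tag{2.3}$$

Given a band, let $\mathcal I$ be an interval with $\sigma(\mathcal I)=\rho$ and with $\sigma$-mass $\rho_1$ to its right. Put $\widetilde P=\mathbf 1_{\mathcal I}(\widetilde A)$.

**Lemma 2.2** (transfer). *For a fixed band and fixed $j\ge1$, uniformly over $\|\phi\|_\infty\le1$,*

$$\operatorname{tr}(D_\phi P)^j=\operatorname{Tr}(D_\phi\widetilde P)^j+o(n).$$

*Proof.* Choose a polynomial $h$ with $|h|\le2$ on $[-d,d]$ and $\|h-\mathbf 1_{\mathcal I}\|_{L^2(\sigma)}\le\eta$. By (G2), the spectral distribution of $A$ converges to the atomless law $\sigma$ [18]. So $P-\mathbf 1_{\mathcal I}(A)$ has rank $o(n)$, and $\|P-h(A)\|_F^2\le\eta^2n+o(n)$. Also $\|\widetilde P-h(\widetilde A)\|_2^2\le\eta^2n$.

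Replacing the projections by $h(A)$ and $h(\widetilde A)$ thus changes each side by at most $j2^j\eta n+o(n)$. After this replacement the diagonal entries are bounded by $2^j$. They agree at every vertex whose ball of radius $j\deg h$ is a tree. Apply (G2) and let $\eta\to0$. $\square$

# 3 The $p/\varepsilon^2$ Bound via Three Moments

In this section we prove Theorem 1.2. Let $|S|=k$, $\phi=\mathbf 1_S-k/n$ and $\kappa=\widetilde P/\rho$. Then $\|\phi\|^2\le k$, $\kappa(0)=1$ and $|\kappa(r)|\le\Xi(r)$.

**Lemma 3.1** (main moment lemma). *There is $c_0=c_0(d,\gamma)>0$ such that, if $k\le c_0n$, then*

$$\operatorname{Tr}(D_\phi\kappa)=0,\qquad k/2\le\operatorname{Tr}(D_\phi\kappa)^2\le Ck,\qquad|\operatorname{Tr}(D_\phi\kappa)^3|\le Ck .$$

*Proof of Theorem 1.2.* We may assume $k\le c_0n$. Since $W_S$ is nonsingular, $\tau:=k/p\ge1$. Put

$$Z=\tfrac npU^\top D_\phi U=\tau(W_S-I),\qquad a_j=\tfrac1p\operatorname{tr}Z^j .$$

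For large $n$, Lemmas 2.2 and 3.1 give $a_1=o(1)$, $\tau/3\le a_2\le C\tau$ and $a_3\le C\tau$, with one constant $C\ge1$. Let $t=-\lambda_{\min}(Z)$ and $x=6C\sqrt\tau$. Then

$$0\le\tfrac1p\operatorname{tr}\big[(Z+tI)(Z-xI)^2\big]=(a_3-2xa_2+x^2a_1)+t\,(a_2-2xa_1+x^2).$$

The first bracket on the right is at most $-2C\tau^{3/2}$, and the second lies in $[0,38C^2\tau]$. Hence $t\ge\sqrt\tau/(19C)$, and $\varepsilon\ge t/\tau\ge\sqrt{p/k}/(19C)$. $\square$

*Proof of Lemma 3.1.* The first identity holds because $\phi$ has mean zero. The upper bound on the second moment is (2.3).

For the lower bound, the term $r=0$ in (2.3) equals $k(1-k/n)$. For $r\ge1$ we have $\phi^\top M_r(A)\phi=\mathbf 1_S^\top M_r(A)\mathbf 1_S-k^2/n\ge-k^2/n$. Together with Lemma 2.1, this gives

$$\frac1k\operatorname{Tr}(D_\phi\kappa)^2\ge1-\frac kn-\sum_{r\ge1}2(r+1)^2\min\{k/n,\ C\beta^r\}.$$

The right side is at least $1/2$ when $k/n$ is small enough.

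For the third moment, approximate $\mathbf 1_{\mathcal I}$ by polynomials as in Lemma 2.2. By (2.2), it suffices to treat a finitely supported radial kernel with $|\kappa|\le2\Xi$.

For a directed edge $(o,o')$ and $i\ge1$, let $\phi_i(o,o')$ be the average of $\phi$ over the $q^{i-1}$ vertices at distance $i$ from $o$ in the direction of $o'$. For $i\ge2$,

$$\phi_i(o,o')=\tfrac dq\,(M_{i-1}(A)\phi)(o')-\tfrac1q\,\phi_{i-1}(o',o).$$

Since $\beta>1/q$, induction gives $\|\phi_i\|\le C\beta^i\sqrt k$, where the norm is over the directed edges of $G$. Put $\Phi_0=|\phi|$ and $\Phi_i(o)=\sum_{o'\sim o}|\phi_i(o,o')|$. These functions are bounded by $d$, so $\|\Phi_i\|_{\ell^3(V)}\le C\beta^{2i/3}k^{1/3}$.

The third moment is the sum of $\phi(a)\phi(b)\phi(c)\,\kappa(a,b)\kappa(b,c)\kappa(c,a)$ over triples in $\mathbb T$, taken modulo deck transformations. Choose the representative whose median $o$ lies in $V$. Group the triples by $o$ and by their distances $i,j,l$ from $o$.

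Within a group, the product of the kernels is constant and has absolute value at most $8(i+j+l+1)^3q^{-(i+j+l)}$. Once the directions from $o$ are fixed, the sum of $\phi(a)\phi(b)\phi(c)$ factorizes. Its total over the group is therefore at most $q^{i+j+l}\Phi_i(o)\Phi_j(o)\Phi_l(o)$ in absolute value. Hölder's inequality in $o$ gives

$$|\operatorname{Tr}(D_\phi\kappa)^3|\le Ck\sum_{i,j,l\ge0}(i+j+l+1)^3\beta^{2(i+j+l)/3}\le C'k.\qquad\square$$

# 4 The Marchenko–Pastur Bound via Cavities

From now on the band is low-pass, $\tau>1$ is fixed, and $k=\lfloor\tau p\rfloor$. Let $\mathcal N$ be the set of measures $\nu$ on $[0,\infty)$ with total mass $\tau$ and $\int t\,d\nu\le\tau$. For $z>0$, let $m_\nu(z)$ be the unique positive solution of

$$zm+F_\nu(m)=1,\qquad F_\nu(m):=\int\frac{mt}{1+mt}\,d\nu(t). \tag{4.1}$$

Since $F_\nu$ is non-decreasing, every $m\ge0$ satisfies

$$z\,|m-m_\nu(z)|\le|zm+F_\nu(m)-1|. \tag{4.2}$$

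For a design $s$, put $m_s(z)=\frac1p\operatorname{tr}(\Sigma_s/\rho+zI)^{-1}$. We prove that every design approximately obeys (4.1).

**Theorem 4.1** (structure). *For every finite $\mathcal Z\subset(0,\infty)$ and $\eta>0$, there are $r_0$ and $\rho_0>0$ with the following property. If $\rho<\rho_0$ and $n$ is sufficiently large, then each design $s$ of budget $k$ has a measure $\nu\in\mathcal N$ with*

$$z\,|m_s(z)-m_\nu(z)|\le\eta\qquad\text{for all }z\in\mathcal Z .$$

*If $s$ is an $r_0$-spread $k$-subset, one may take $\nu=\tau\delta_1$.*

## 4.1 The Convexity Step

*Proof of Theorem 1.3 from Theorem 4.1.* We use the Marchenko–Pastur theorem [17, 22] in the following form. Let $g_i\sim N(0,I_p/p)$ and $t_i\sim\nu/\tau$ be independent, and let $p\to\infty$ with $k/p\to\tau$. The spectral distribution of $\sum_{i\le k}t_ig_ig_i^\top$ then converges weakly, in probability, to a law $\mu_\nu$ with $\int(x+z)^{-1}d\mu_\nu=m_\nu(z)$. The law $\mu_{\tau\delta_1}$ is $\mathrm{MP}_\tau$ dilated by $\tau$.

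The map $X\mapsto\operatorname{tr}\ell(X/\tau)$ is convex and non-increasing in the Loewner order, and $\mathbb Et_i\le1$. Applying Jensen's inequality in the $t_i$ and passing to the limit gives

$$\int\ell(x/\tau)\,d\mu_\nu\ge\int\ell\,d\mathrm{MP}_\tau, \tag{4.3}$$

with equality for $\nu=\tau\delta_1$.

The closed span of the constants and the functions $1/(x+z)$ is an algebra. By Stone–Weierstrass it equals $C[0,\infty]$. So $\ell(x/\tau)$ is uniformly within $\eta/4$ of a finite combination of these functions. Apply Theorem 4.1 to the values of $z$ that occur, with a small enough error. Since $\Sigma_s/\rho=(\tau+o(1))W_s$, we obtain

$$\Big|\tfrac1p\operatorname{tr}\ell(W_s)-\int\ell(x/\tau)\,d\mu_\nu\Big|\le\eta .$$

Both parts now follow from (4.3). $\square$

Corollary 1.4 is derived in Appendix A.4.

## 4.2 Smoothing the Band and the Two Main Lemmas

Fix $\epsilon\in(0,1/8)$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1+\epsilon,1-\epsilon]$ and vanishes outside $(-1,1)$. Define $L$ by $\sigma(\theta\le1/L)=\rho$, and put $\rho'=\int\chi(L\theta)\,d\sigma$. By (2.1), for all large $L$,

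$$\rho\asymp L^{-3},\qquad(1-4\epsilon)\rho\le\rho'\le\rho .$$

Let $\kappa$ now be the function of $\widetilde A$ with symbol $\chi(L\theta)/\rho'$. Then $0\preceq\rho'\kappa\preceq\widetilde P$, $\kappa(0)=1$ and $|\kappa(r)|\le\Xi(r)$. For each fixed $r$, we have $\kappa(r)\to\Xi(r)$ as $L\to\infty$. The following estimates are proved in the appendix.

**Claim 4.2.** *Write $\kappa(r)=q^{-r/2}\psi(r)$ and $\omega(r)=(1+r/L)^{-4}$. Then $|\psi(r)|\le C(r+1)\omega(r)$ and $|\psi(r+1)-\psi(r)|\le C\omega(r)$.*

An *instance* consists of a value of $L$, a graph satisfying (G1), and weights $s:V\to[0,1/\epsilon]$ whose support $S$ satisfies $|S|\le\tau\rho n$ and $\sum_{v\in S}s_v\le\tau\rho n$. Let $\widetilde S$ be the lift of $S$, and write

$$\langle X_v\rangle=\frac1{\rho n}\sum_{v\in S}X_v .$$

Fix $z>0$. Constants $C$ may now depend on $d,\gamma,\tau,\epsilon,\chi,z$, and constants $C_r$ also on $r$. They never depend on the instance.

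Put $u_a=\kappa^{1/2}\mathbf e_a$. These are unit vectors with $u_a^\top u_b=\kappa(a,b)$. For weights $0\le s'\le s$ on $\mathbb T$, not necessarily periodic, define

$$K_{s'}=D_{s'}^{1/2}\kappa D_{s'}^{1/2},\qquad\Pi_{s'}=\Psi(\kappa^{1/2}D_{s'}\kappa^{1/2}),\qquad\Theta_{s'}(a,b)=u_a^\top\Pi_{s'}u_b,$$

where $\Psi(x)=x/(x+z)$. Then $0\preceq\Pi_{s'}\preceq\widetilde P$. The push-through identity gives

$$\Theta_{s'}(a,b)=\kappa_a^\top(K_{s'}+z)^{-1}\kappa_b,\qquad\kappa_a:=D_{s'}^{1/2}\kappa\,\mathbf e_a . \tag{4.4}$$

Let $g(a)=\Theta_s(a,a)\in[0,1]$, and let $\bar g$ be its mean over $V$. Given $R$, let $s^v$ be $s$ with all weights in $B_R(v)\subset\mathbb T$ set to zero.

The first lemma says that, near a typical sample, the distant samples act as a scalar.

**Lemma 4.3** (main cavity lemma). *For every $r\ge1$, uniformly over instances,*

$$\lim_{R\to\infty}\ \limsup_{L\to\infty}\ \Big\langle\max_{a,b\in B_r(v)}\big|\Theta_{s^v}(a,b)-\bar g\,\Xi(a,b)\big|\Big\rangle=0 .$$

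Let $H=(I+K_s/z)^{-1}$, acting on $\ell^2(\widetilde S)$. Let $H_v^{r,R}$ be the value of $H(v,v)$ after the samples in $B_R(v)\setminus B_r(v)$ are deleted. The second lemma says that this deletion has little effect.

**Lemma 4.4** (main annulus lemma). *Every sequence of instances with $L\to\infty$ has a subsequence along which*

$$\lim_{r\to\infty}\ \sup_{R>r}\ \limsup_{L\to\infty}\ \big\langle|H(v,v)-H_v^{r,R}|\big\rangle=0 .$$

## 4.3 Proof of Theorem 4.1

**A sum rule.** For an instance, put

$$y=\frac{\operatorname{Tr}\Psi(K_s)}{\rho n}=\frac{\operatorname{Tr}\Pi_s}{\rho n}=\langle1-H(v,v)\rangle .$$

Since $n\bar g=\operatorname{Tr}\kappa\Pi_s$, we have $\rho ny-\rho'n\bar g=\operatorname{Tr}(\widetilde P-\rho'\kappa)\Pi_s\in[0,(\rho-\rho')n]$. Hence

$$|y-\bar g|\le4\epsilon . \tag{4.5}$$

**The local equation.** Put $m=(1-\bar g)/z$. Let $\Gamma_v$ be the matrix with entries $\sqrt{s_as_b}\,\Xi(a,b)$, for $a,b\in\widetilde S\cap B_r(v)$. It is positive semidefinite, because $\Xi$ is a pointwise limit of positive semidefinite kernels.

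Let $\nu_r$ be $1/(\rho n)$ times the sum, over $v\in S$, of the spectral measure of $\Gamma_v$ at $\mathbf e_v$. Add an atom at $0$ to make its mass $\tau$. Its first moment is $\langle s_v\rangle\le\tau$, so $\nu_r\in\mathcal N$. It does not depend on $z$, and

$$F_{\nu_r}(m)=\big\langle1-(I+m\Gamma_v)^{-1}(v,v)\big\rangle .$$

Taking a Schur complement and using (4.4), we get $H_v^{r,R}=(I+\Gamma_v')^{-1}(v,v)$, where

$$\Gamma'_v(a,b)=\sqrt{s_as_b}\,\big(\kappa(a,b)-\Theta_{s^v}(a,b)\big)/z .$$

This matrix is also positive semidefinite, so the two inverses differ in norm by at most $\|\Gamma_v'-m\Gamma_v\|_{\rm op}$. Lemma 4.3 and $\kappa\to\Xi$ then give, for each $r$,

$$\lim_{R\to\infty}\limsup_{L\to\infty}\big|\langle1-H_v^{r,R}\rangle-F_{\nu_r}(m)\big|=0 . \tag{4.6}$$

We claim that there is $r_1$ such that every instance with $L\ge r_1$ has some $r\le r_1$ with

$$|y-F_{\nu_r}(m)|\le\epsilon\qquad\text{for all }z\in\mathcal Z. \tag{4.7}$$

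Otherwise, choose for each $i$ an instance with $L\ge i$ for which all $r\le i$ fail. Pass to a subsequence on which Lemma 4.4 holds for every $z\in\mathcal Z$. Choose $r$ so that the error in that lemma is below $\epsilon/3$. Then choose $R$ so that the error in (4.6) is below $\epsilon/3$. Late instances in the subsequence satisfy (4.7) with this $r$, a contradiction.

Now $zm+F_{\nu_r}(m)-1=F_{\nu_r}(m)-\bar g$. So (4.2), (4.5) and (4.7) give

$$|1-y-z\,m_{\nu_r}(z)|\le9\epsilon . \tag{4.8}$$

**Back to the finite graph.** Let $s$ be a design of budget $k$. Then

$$1-zm_s(z)=\tfrac1p\operatorname{tr}\Psi\big(D_s^{1/2}PD_s^{1/2}/\rho\big).$$

Set the weights above $1/\epsilon$ to zero. This changes $\Sigma_s$ by a matrix of rank at most $\epsilon k$, and so changes the displayed quantity by at most $\epsilon\tau$. The remaining weights form an instance.

For fixed $\rho$, the operators involved are now uniformly bounded. By Lemma 2.2 and polynomial approximation of $\Psi$, the displayed quantity equals $\operatorname{Tr}\Psi(K^0)/(\rho n)+o(1)$, where $K^0=D_s^{1/2}\widetilde PD_s^{1/2}/\rho$.

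Both $K^0$ and $K_s$ dominate $(\rho'/\rho)K_s$, and each exceeds it in trace by at most $4\epsilon\tau\rho n$. The resolvent identity therefore gives $|\operatorname{Tr}\Psi(K^0)-\operatorname{Tr}\Psi(K_s)|\le8\epsilon\tau\rho n/z$. Together with (4.8), the original design satisfies

$$z\,|m_s(z)-m_{\nu_r}(z)|\le(9+\tau+8\tau/z)\,\epsilon+o(1).$$

Choose $\epsilon$ small in terms of $\eta$, $\tau$ and $\mathcal Z$, and then choose $\rho_0$ so that $L\ge r_1$. This proves the first assertion.

Finally, let $r_0=\max\{r_1,\lceil\tau/\epsilon\rceil\}$, and let $s$ be an $r_0$-spread $k$-subset. By (G2), $\Gamma_v$ is the $1\times1$ matrix $(1)$ for all but $k/r_0+o(n)$ samples. So $|F_{\nu_r}-F_{\tau\delta_1}|\le\epsilon+o(1)$. We may therefore replace $\nu_r$ by $\tau\delta_1$ in (4.7) at that additional cost. $\square$

## 4.4 Main Cavity Lemma: Proof of Lemma 4.3

Fix a center $o\in\mathbb T$ and a radius $r\ge1$. For $a\in B_r(o)$, define a function on the sphere $\{w:|w-o|=r\}$ by

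$$\xi_a(w)=q^{(r-|a-w|)/2}.$$

We verify the following standard facts in the appendix.

**Claim 4.5.** *The average of $\xi_a\xi_b$ over the sphere is $\Xi(a,b)$. The functions $\xi_a^2$, for $a\in B_r(o)$, span all functions on the sphere.*

For $0\le s'\le s$, write $|c|=|c-o|$ and define

$$\mathcal E_0^{s'}(o)=\sum_{c\in\mathbb T}s'_c\,q^{-|c|}\omega(|c|),\qquad\mathcal E_2(o)=\sum_{c\in\mathbb T}s_c\,q^{-|c|}(|c|+1)^2\omega(|c|),$$

$$\Delta_{s'}(o)=(1+\mathcal E_2(o))^{3/4}\,\mathcal E_0^{s'}(o)^{1/4}.$$

The next claim says that $\Theta_{s'}$ inherits the linear relations among the products $\xi_a\xi_b$.

**Claim 4.6** (decoupling). *If $\sum_{a,b\in B_r(o)}\alpha_{ab}\,\xi_a\xi_b\equiv0$, then*

$$\Big|\sum_{a,b}\alpha_{ab}\,\Theta_{s'}(a,b)\Big|\le C_r\max_{a,b}|\alpha_{ab}|\cdot\Delta_{s'}(o).$$

*Proof.* Abbreviate the two energies to $\mathcal E_0\le\mathcal E_2$. For $w$ on the sphere, let $\mathbb T_w$ be the set of vertices whose path to $o$ contains $w$. Partition $\mathbb T$ into these branches and the singletons of $B_{r-1}(o)$.

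If $c$ and $c'$ lie in different cells, then $|c|+|c'|-2r\le|c-c'|\le|c|+|c'|$. The function $\omega$ is decreasing, and shifting its argument by at most $2r$ changes it by a factor of at most $C_r$. So Claim 4.2 gives

$$\kappa(c,c')^2\le C_r\,q^{-|c|-|c'|}\big((|c|+1)^2+(|c'|+1)^2\big)\,\omega(|c|)\,\omega(|c'|).$$

Let $K'\succeq0$ be the block-diagonal part of $K_{s'}$ for this partition. Multiply the last bound by $s'_cs'_{c'}$ and sum. This bounds the ordinary Hilbert–Schmidt norm of $K_{s'}-K'$, and hence

$$\|(K_{s'}+z)^{-1}-(K'+z)^{-1}\|_{\rm op}\le C_r\sqrt{\mathcal E_0\mathcal E_2}. \tag{4.9}$$

For $a\in B_r(o)$ and $c\in\mathbb T_w$, we have $|a-c|=|c|+|a-w|-r$. Therefore

$$\kappa(a,c)-\xi_a(w)\kappa(o,c)=\xi_a(w)\,q^{-|c|/2}\big(\psi(|a-c|)-\psi(|c|)\big).$$

By Claim 4.2 this is at most $C_rq^{-|c|/2}\omega(|c|)$ in absolute value. Let $\kappa_o^w$ be the restriction of $\kappa_o$ to $\mathbb T_w$. The singletons carry total weight at most $C_r\mathcal E_0$, so

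$$\Big\|\kappa_a-\sum_w\xi_a(w)\kappa_o^w\Big\|^2\le C_r\mathcal E_0,\qquad\|\kappa_a\|^2\le C_r\mathcal E_2. \tag{4.10}$$

Substitute (4.9) and (4.10) into (4.4). Since $K'$ is block diagonal,

$$\Big|\Theta_{s'}(a,b)-\sum_w\xi_a(w)\xi_b(w)\,(\kappa_o^w)^\top(K'+z)^{-1}\kappa_o^w\Big|\le C_r(1+\mathcal E_2)^{3/2}\mathcal E_0^{1/2}=C_r\Delta_{s'}(o)^2 .$$

The sums over $w$ cancel in the combination with coefficients $\alpha_{ab}$. We also have $|\Theta_{s'}|\le1$, and $\min\{1,\Delta^2\}\le\Delta$ completes the proof. $\square$

Let $Q=\widetilde A/d$ be the random walk operator. The decoupling error is small along a walk started at a typical sample.

**Claim 4.7.** *For all $t\ge0$, $\big\langle(Q^t\mathcal E_2)(v)\big\rangle\le C$ and $\big\langle(Q^t\Delta_{s^v})(v)\big\rangle\le C\big(L^{-2}+\beta^{\max\{t,R\}}\big)^{1/4}$.*

*Proof.* Split $s$ into its mean and its centered part. Lemma 2.1 gives

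$$\big\langle(Q^tM_j(A)s)(v)\big\rangle\le C(\rho+\beta^{t+j}).$$

Sum this against $(j+1)^2\omega(j)$. Since $\sum_j(j+1)^2\omega(j)\le CL^3$ and $\rho\le CL^{-3}$, the first bound follows.

If $|o-v|\le t$, only distances $j>R-t$ contribute to $\mathcal E_0^{s^v}(o)$. Since $\sum_j\omega(j)\le CL$, we get $\langle(Q^t\mathcal E_0^{s^v})(v)\rangle\le C(L^{-2}+\beta^{\max\{t,R\}})$. Hölder's inequality gives the second bound. $\square$

We now prove Lemma 4.3. Put $g^v(a)=\Theta_{s^v}(a,a)$ and fix a walk length $T$. We compare $g^v$, $Q^Tg^v$, $Q^Tg$ and $\bar g$ in turn.

**Step 1: $g^v$ is nearly harmonic.** At radius $1$ we have $\xi_o\equiv1$ and $\sum_{a\sim o}\xi_a^2\equiv q+q\cdot q^{-1}=d$. So Claim 4.6 gives $|Qg^v-g^v|\le C\Delta_{s^v}$ at every vertex. For $X\ge0$ and $j=|a-v|$, we have $(Q^tX)(a)\le d^j(Q^{t+j}X)(v)$. Telescoping and applying Claim 4.7,

$$\Big\langle\max_{a\in B_r(v)}|g^v(a)-Q^Tg^v(a)|\Big\rangle\le C_r\Big((T+r)L^{-1/2}+(R+1)\beta^{R/4}\Big). \tag{4.11}$$

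**Step 2: restoring the deleted samples.** Let $X_a=\sum_bQ^T(a,b)\,u_bu_b^\top$, an operator of finite rank. With the ordinary trace,

$$Q^T(g-g^v)(a)=\operatorname{tr}\big(X_a(\Pi_s-\Pi_{s^v})\big).$$

The operator $\Pi_s-\Pi_{s^v}$ has norm at most $1$ and rank at most $|B_R(v)|$. Moreover,

$$\|X_a\|_{\rm op}^2\le\sum_{b,b'}Q^T(a,b)\,Q^T(a,b')\,\Xi(b,b')^2=:\zeta_T^2 .$$

The number $\zeta_T$ depends only on $d$ and $T$. It tends to $0$ as $T\to\infty$, because $Q^T(a,b)\le(2\sqrt q/d)^T$ and $\Xi$ vanishes at infinity. We obtain

$$|Q^Tg^v(a)-Q^Tg(a)|\le|B_R(v)|\,\zeta_T. \tag{4.12}$$

**Step 3: mixing.** Let $\phi=g-\bar g$ on $V$. By (2.3) and $\|\Pi_s\|_2^2\le\operatorname{Tr}\widetilde P=\rho n$,

$$\|\phi\|^2=\operatorname{Tr}\big(\kappa^{1/2}D_\phi\kappa^{1/2}\,\Pi_s\big)\le C\|\phi\|\sqrt{\rho n}.$$

So $\|\phi\|^2\le C\rho n$. This is of the order of the sample size rather than $n$, which is why a walk of bounded length suffices. Lemma 2.1 and Cauchy–Schwarz give

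$$\Big\langle\max_{a\in B_r(v)}|Q^Tg(a)-\bar g|\Big\rangle\le C_r\beta^T. \tag{4.13}$$

Combine (4.11)–(4.13). Let $L\to\infty$, then $T\to\infty$, and then $R\to\infty$. This proves the lemma for the diagonal entries $a=b$.

**Step 4: off-diagonal entries.** By Claim 4.5 with center $v$, we can write $\xi_a\xi_b=\sum_{c\in B_r(v)}\alpha_c\xi_c^2$ with $|\alpha_c|\le C_r$. Averaging over the sphere shows that $\sum_c\alpha_c=\Xi(a,b)$. Claim 4.6 then gives

$$|\Theta_{s^v}(a,b)-\bar g\,\Xi(a,b)|\le C_r\Delta_{s^v}(v)+C_r\max_{c\in B_r(v)}|g^v(c)-\bar g| .$$

Claim 4.7 with $t=0$ bounds the average of the first term. The second term is the diagonal case. $\square$

## 4.5 Main Annulus Lemma: Proof of Lemma 4.4

Each column of $H$ has norm at most $1$, so a distant annulus carries little of its mass. This alone is not enough, because we have no bound on $\|K_s\|_{\rm op}$ that is uniform in $L$. We use a cutoff that also controls operator norms.

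**Claim 4.8.** *For all sufficiently large $r$ and all $R>r$, there is $h:\mathbb Z_{\ge0}\to[0,1]$ such that:*

1. *$h(j)=1$ for $r<j\le R$, $h(j)\le j/\sqrt r$ for all $j$, and $h(j)\to0$ as $j\to\infty$;*
2. *multiplying the entries of an operator on $\ell^2(\mathbb T)$ by $h(|a-b|)$ increases its norm by a factor of at most $4$.*

The proof is in the appendix. Pass to a subsequence along which all the limits

$$\eta_j=\lim\Big\langle\sum_{a\in\widetilde S:\,|a-v|=j}H(a,v)^2\Big\rangle$$

exist. They satisfy $\sum_j\eta_j\le\tau$. Let $Y(a,b)=h(|a-b|)H(a,b)$. This operator is symmetric and periodic, and $\|Y\|_{\rm op}\le4$. Since $h$ vanishes at infinity,

$$\limsup_{L\to\infty}\frac{\|Y\|_2^2}{\rho n}\le\eta(r):=\sum_j\min\{1,j^2/r\}\,\eta_j .$$

By dominated convergence, $\eta(r)\to0$ as $r\to\infty$.

Put $J=I+K_s/z$ on $\ell^2(\widetilde S)$. The concave function $x\mapsto2x_v-x^\top Jx$ has maximum $H(v,v)$, attained at $H\mathbf e_v$. Its maximum over vectors vanishing on $B_R(v)\setminus B_r(v)$ is $H_v^{r,R}$. The vector $H\mathbf e_v-Y\mathbf e_v$ vanishes there, so

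$$0\le H(v,v)-H_v^{r,R}\le(Y\mathbf e_v)^\top J\,(Y\mathbf e_v).$$

Summed over $v\in S$, the right side is $\operatorname{Tr}(JY^2)\le4\|J\|_2\|Y\|_2$. By Claims 4.2 and 4.7, $\|K_s\|_2^2\le C\sum_{v\in S}\mathcal E_2(v)\le C\rho n$. Hence $\|J\|_2^2\le C\rho n$, and for every $R>r$,

$$\limsup_{L\to\infty}\big\langle|H(v,v)-H_v^{r,R}|\big\rangle\le C\sqrt{\eta(r)}.\qquad\square$$

# 5 Concluding Remarks and Open Questions

Low-pass sampling on a cycle admits designs with no rounding loss. On a locally tree-like expander with a narrow low-pass band, the A-, D- and E-optimality losses match the worst-case guarantees for arbitrary pools. The budget $p/\varepsilon^2$ of [2] is therefore necessary within one of its own applications. We leave two questions open.

**Removing expansion.** Does Corollary 1.4 hold for all $d$-regular graphs of large girth, with $d\ge3$? Without (G1), the cavity function $g^v$ need not be close to a constant. Equation (4.1) would have to be replaced by an operator-valued equation.

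**Much narrower bands.** We let $n\to\infty$ before $\rho\to0$. By diagonalization, the results also hold when $p/n\to0$ slowly enough. They do not reach $p=n^{1-\Omega(1)}$, where our comparison with the tree no longer determines the band.

# Appendix A  Missing Proofs

## A.1 Proof of Claim 4.2

By (2.1), $q^{r/2}M_r=\big(q\sin(r+1)\theta-\sin(r-1)\theta\big)/(d\sin\theta)$. Substituting $\theta=t/L$ gives

$$\psi(r)=L\Big[q\,\widehat J\Big(\frac{r+1}L\Big)-\widehat J\Big(\frac{r-1}L\Big)\Big],\qquad\widehat J(x)=\frac12\int_{-1}^1J(t)\sin(tx)\,dt,$$

where

$$J(t)=\frac{2q}{\pi\rho'L^3}\cdot\frac{\chi(t)\,L\sin(t/L)}{d^2-4q\cos^2(t/L)} .$$

The last denominator is at least $(q-1)^2$, and $\rho'L^3\asymp1$. So each derivative of $J$ is bounded uniformly in $L$. Integration by parts gives $|\widehat J(x)|+|\widehat J'(x)|\le C(1+|x|)^{-4}$. Since $\widehat J(0)=0$, we also have $|\widehat J(x)|\le C|x|(1+|x|)^{-4}$. This gives the bound on $\psi$, and the bound on $\widehat J'$ gives the bound on its differences. $\square$

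## A.2 Proof of Claim 4.5

A non-backtracking random walk from $a$ eventually stays in $\mathbb T_w$ with probability $\xi_a(w)^2/N_r$. Let $l=|a-b|$, and let $j$ be the number of steps for which the walk follows the path from $a$ to $b$. For the branch in which it ends, $\xi_b(w)/\xi_a(w)=q^{j-l/2}$. The average of $\xi_a\xi_b$ is therefore

$$q^{-l/2}\,\mathbb E\,q^j=q^{-l/2}\Big(1+\sum_{i=1}^l\frac{q^i-q^{i-1}}{dq^{i-1}}\Big)=\Xi(l).$$

Let the *shadow* of $a$ be the set of sphere points whose path to $o$ contains $a$. The function $\xi_a^2$ is a linear combination of the indicators of the shadows of $a$ and of its ancestors. The coefficient of the shadow of $a$ is nonzero. By induction on $|a-o|$, every shadow indicator lies in the span. The shadows of the sphere points are the singletons. $\square$

## A.3 Proof of Claim 4.8

A kernel of the form $\alpha_a^\top\alpha'_b$, with unit vectors $\alpha_a$ and $\alpha_b'$, has norm at most $1$ as an entrywise multiplier. This applies to $t^{|a-b|}$ for $t\in(0,1)$, which is positive definite on a tree [12].

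Following [7], fix an end of $\mathbb T$, and let $a^{(i)}$ be the vertex $i$ steps from $a$ towards it. Then $\sum_{i=0}^j\mathbf 1[a^{(i)}=b^{(j-i)}]$ is the indicator of $|a-b|\in\{j,j-2,\dots\}$. Each summand has multiplier norm at most $1$. So $\mathbf 1[|a-b|=j]$ has multiplier norm at most $2j$ for $j\ge1$.

Take $t_1=1-r^{-1/2}$ and $t_2\in(0,1)$, and put

$$h(j)=t_2^j-t_1^j+(1-t_2^j)\,\mathbf 1[j\le R]+t_1^j\,\mathbf 1[j>r].$$

This equals $1-t_1^j$ for $j\le r$, equals $1$ for $r<j\le R$, and equals $t_2^j$ for $j>R$. Property 1 follows. The multiplier norm is at most

$$2+\sum_{j\le R}2j(1-t_2^j)+\sum_{j>r}2j\,t_1^j .$$

The last sum is at most $1$ for large $r$. The first sum is at most $1$ when $t_2$ is close enough to $1$. $\square$

## A.4 Proof of Corollary 1.4

The ratios for $f_E$, $f_A$ and $f_D$ are $1/\lambda_{\min}(W_s)$, $\frac1p\operatorname{tr}W_s^{-1}$ and $(\det W_s)^{-1/p}$. Since $U^\top U=I$, the criterion $f_V$ is a multiple of $f_A$.

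**Lower bounds.** We apply Theorem 1.3(a).

For $f_E$, take $\ell(x)=(t-x)_+$ with $t>x_-$. Its integral under $\mathrm{MP}_\tau$ is positive, so $\lambda_{\min}(W_s)<t$.

For $f_A$, take $\ell(x)=1/(x+z)$, let $z\to0$, and use $\int x^{-1}d\mathrm{MP}_\tau=\tau/(\tau-1)$.

For $f_D$, take the loss $\ell(x)=\log(1+zx)-\log(x+z)$ with $z\in(0,1)$. Then

$$\log\det W_s\le-\operatorname{tr}\ell(W_s)+\log\det(I+zW_s).$$

By Lemma 2.2 with $j=1$, only $o(n)$ vertices have $P(v,v)>2\rho$. Their contribution to $W_s$ has rank $o(n)$ and trace at most $n$. The rest of $W_s$ has trace at most $2\rho n$. Hence $\log\det(I+zW_s)\le2z\rho n+o(n)$. Divide by $p$, apply the theorem, and let $z\to0$. The result follows from $\int\log x\,d\mathrm{MP}_\tau=-1-(\tau-1)\log(1-1/\tau)$.

**Upper bounds.** These are known for every $U$ with $U^\top U=I$, and they are attained by $k$-subsets.

- Kozyrev and Osinsky [13, Proposition 5] give, for $p>1$, a subset with $1/\lambda_{\min}(\Sigma_S)\le\frac np\big(\frac{a-1}{k-a}\big)^2$, where $a=\sqrt{(k-1)p+1}$.
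- Avron and Boutsidis [4, Theorem 3.1] give a subset with $\operatorname{tr}\Sigma_S^{-1}\le\frac{n-p+1}{k-p+1}\,p$.
- By Cauchy–Binet, a uniformly random $k$-subset has $\mathbb E\det\Sigma_S=\prod_{i<p}\frac{k-i}{n-i}$. So some subset has $\det W_S\ge\prod_{i<p}(1-i/k)$.

As $p\to\infty$ with $k/p\to\tau$, these bounds give the three stated ratios. $\square$
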